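# How Conservative Are Bayesian Deep Ensembles? A Sharp In-Distribution Bound for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Lakshminarayanan and Teh showed how to make an infinitely wide ensemble sample the Gaussian process (GP) posterior whose prior is the Neural Tangent Kernel (NTK). They also proved that this correction never lowers predictive variance. We determine how much it can raise it. We treat fully connected ReLU networks with biases, under squared error loss with positive observation noise. Variances are averaged over training and test inputs drawn from one arbitrary distribution on the sphere in $\mathbb R^d$. If the Bayesian ensemble has variance $v$, we prove that the uncorrected randomised prior ensemble has variance at least a constant times
$$v^3+\frac{v}{d+\sqrt{\log(e+1/v)}}.$$
We construct examples that match this bound, up to constants, for every $d\ge2$ and $v\in(0,1]$. The constants depend only on the depth, the initialisation variances and the noise level. In particular, with $N$ training points the correction multiplies the average variance by $O(d+\sqrt{\log N})$, and neither term can be removed. The bound fails under dataset shift and without observation noise.

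## 1 Introduction

Let $\mathcal X=(x_1,\dots,x_N)$ be training inputs with $d$ features, whose real-valued targets are modelled with Gaussian noise of variance $\sigma^2$. A deep ensemble [1] fits several independently initialised neural networks (NNs) to these data and treats their disagreement as uncertainty. A *randomised prior* (RP) ensemble [2, 3] also models the noise: each member sees its own perturbed targets and is regularised towards its own initialisation.

At infinite width, the outputs of either ensemble are Gaussian, but in general they do not follow a GP posterior [4]. The reason is that a network is initialised according to one kernel, the NNGP kernel $\mathcal K$, and trained according to another, the NTK $\Theta$ [5]. He et al. [6] removed this mismatch by adding a fixed random function with covariance $\Theta-\mathcal K$ to each member. They called the result an *NTKGP* ensemble, and proved that the predictive covariances satisfy
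$$\Sigma_{\rm NTKGP}\succeq\Sigma_{\rm RP}\succeq\Sigma_{\rm NNGP},\tag{1}$$
where the last term is the posterior covariance under the prior $\mathcal K$. Later work has separated the sources of ensemble variance at finite width [7], and has extended the first inequality to Gaussian approximations for classification [8].

Eq. (1) gives the direction of the correction but not its size. Its lower bound on $\Sigma_{\rm RP}$ leaves a polynomial gap even for uniform inputs on a sphere of fixed dimension. There, the eigenvalue rates of [9] give average variances of order $N^{-1/d}$ for the NTKGP and $N^{-3/(d+2)}$ for the NNGP.

In this work we prove the best possible converse to the first inequality in Eq. (1), up to constants, for ReLU networks with observation noise and in-distribution test points on the sphere. We make no assumption on the density, support or spectrum of the input distribution.

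The closest earlier results compare a GP's posterior variance with the sampling variance of its mean. Yang et al. [10] find a constant limiting ratio in one dimension, assuming polynomial eigenvalue decay and bounded eigenfunctions. Bach [11] compares the corresponding degrees of freedom of kernel ridge regression, $\operatorname{tr}H$ and $\operatorname{tr}H^2$ for the hat matrix $H$, under prescribed eigenvalue decay. Other work relates $\operatorname{tr}H$ to the information gain, or maximises it over designs [12, 13]. Our main technical result bounds $\operatorname{tr}H$ in terms of $\operatorname{tr}H^2$ for each individual distribution. We are not aware of an earlier bound of this kind beyond the generic Cauchy–Schwarz estimate, which loses a factor $\sqrt N$.

## 2 Background on wide ensembles

We consider an infinitely wide MLP with $L\ge1$ hidden ReLU layers, weight and bias variances $\sigma_W^2,\sigma_b^2>0$, and observation noise $\sigma^2>0$. Inputs $x$ lie on the unit sphere $\mathbb S^{d-1}$, with $d\ge2$, and enter the network as $\sqrt d\,x$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $(L,\sigma_W,\sigma_b,\sigma)$.

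Both kernels are power series in $x\cdot x'$ whose coefficients do not depend on $d$. The following lemma is in essence due to Chen and Xu [14]. Appendix A proves it for our parameterisation by their method.

**Lemma 1.** *We have $\Theta(x,x')=\sum_{k\ge0} a_k(x\cdot x')^k$ and $\mathcal K(x,x')=\sum_{k\ge0} b_k(x\cdot x')^k$, with $a_k\asymp(k+1)^{-3/2}$ and $b_k\asymp(k+1)^{-5/2}$. Hence $\Theta$ lies, in the positive semidefinite order, between two constant multiples of the Brownian kernel $B(x,x')=1-|x-x'|/2$.*

At a test point $x$, the RP and NTKGP ensembles have the same mean, which weights the targets by $w=(\Theta_{\mathcal X\mathcal X}+\sigma^2I)^{-1}\Theta_{\mathcal Xx}$. By [6, Table 1], their variances are
$$k_{xx}-2w^\top k_{\mathcal Xx}+w^\top k_{\mathcal X\mathcal X}w+\sigma^2|w|^2,\tag{2}$$
with $k=\mathcal K$ for RP and $k=\Theta$ for NTKGP.

Now draw $x_1,\dots,x_N,x$ independently from a distribution $P$. Write $V_{\rm RP}$ and $V_{\rm NTKGP}$ for the expectations of Eq. (2). With $\varepsilon_k=\mathbb E\|x^{\otimes k}-\sum_nw_nx_n^{\otimes k}\|^2$, they are
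$$V_{\rm NTKGP}=\sigma^2\mathbb E|w|^2+\sum_ka_k\varepsilon_k,\qquad V_{\rm RP}=\sigma^2\mathbb E|w|^2+\sum_kb_k\varepsilon_k.\tag{3}$$

## 3 A sharp lower bound on ensemble variance in the infinite width limit

Eq. (3) shows two sources of RP variance. One is the random initialisation, which carries less weight than the NTK prior at high degrees. The other is the perturbation of the targets. These give, respectively, the two terms of
$$\phi_d(v)=v^3+\frac{v}{d+\sqrt{\log(e+1/v)}}.$$
All statements about ensembles below assume the setting of Section 2. Proofs are in Appendix B.

**Proposition 1.** *For every $d\ge2$, $N\ge1$ and distribution $P$ on $\mathbb S^{d-1}$, we have $V_{\rm RP}\gtrsim\phi_d(V_{\rm NTKGP})$.*

**Proposition 2.** *For every $d\ge2$ and $v\in(0,1]$, there are $P$ and $N$ such that $V_{\rm NTKGP}\asymp v$ and $V_{\rm RP}\lesssim\phi_d(v)$.*

In terms of the sample size, we obtain:

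**Corollary 1.** *For every $d$, $N$ and $P$,*
$$V_{\rm RP}\le V_{\rm NTKGP}\lesssim\big(d+\sqrt{\log N}\big)V_{\rm RP}.$$
*There is an absolute constant $C$ such that, for $N_0\ge e^{Cd}$, the supremum of $V_{\rm NTKGP}/V_{\rm RP}$ over all $P$ and $N\le N_0$ is $\asymp d+\sqrt{\log N_0}$.*

### 3.1 Comparison of regimes

Table 1 summarises Propositions 1 and 2. As posterior uncertainty falls, the largest possible effect of the correction first grows and then levels off at the input dimension. Only at extremely small variances does it grow again.

*Table 1: Order of the largest ratio $V_{\rm NTKGP}/V_{\rm RP}$ among problems with $V_{\rm NTKGP}\asymp v$.*

| Posterior variance | Largest ratio | Attained by |
|---|---|---|
| $d^{-1/2}\le v\le1$ | $v^{-2}$ | uniform inputs |
| $e^{-d^2}\le v\le d^{-1/2}$ | $d$ | uniform inputs |
| $v\le e^{-d^2}$ | $\sqrt{\log(1/v)}$ | a geometric chain |

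### 3.2 Comparison of degrees of freedom

For a positive semidefinite trace-class operator $A$, define
$$D_1(A)=\operatorname{tr}A(I+A)^{-1},\qquad D_2(A)=\operatorname{tr}A^2(I+A)^{-2},\qquad\gamma(A)=\log\det(I+A).$$
Standard learning curve arguments [15, 16, 17] connect the first two quantities to Eq. (3).

**Lemma 2.** *Evaluate $D_1,D_2$ at the integral operator of $B$ on $L^2(NP)$. Then $V_{\rm NTKGP}\asymp D_1/N$ and $\mathbb E|w|^2\gtrsim D_2/N$. Moreover, $\varepsilon_k\lesssim1$ for all $k$.*

The central step is therefore the following inequality.

**Proposition 3.** *Let $\mu$ be a finite measure on $\mathbb S^{d-1}$ of mass $m\ge1$. For an absolute constant $C$, the integral operator of $B$ on $L^2(\mu)$ satisfies*
$$D_1\le C\Big(d+\sqrt{\log(e+m/D_1)}\Big)D_2 .$$

Since $\mu$ is arbitrary, the result also covers fixed training sets. It further limits how flat the NTKGP learning curve can be.

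**Corollary 2.** *For every training set on the sphere,*
$$\operatorname{tr}\Sigma_{\rm NTKGP}(\mathcal X,\mathcal X)\lesssim(d+\sqrt{\log N})\operatorname{tr}\Sigma_{\rm RP}(\mathcal X,\mathcal X).$$
*For every $P$, the value $V_N$ of $V_{\rm NTKGP}$ at sample size $N$ satisfies*
$$V_{N-1}-V_N\gtrsim \frac{V_N}{N(d+\sqrt{\log N})}.$$

### 3.3 Obtaining linear dependence on dimension

Covering arguments typically lose factors exponential in $d$. To avoid this, we write the Brownian kernel as a mixture of Gaussian kernels and remove its coarse scales continuously. For $t>0$ and $k=0,1,2$, set
$$G_s(x,x')=e^{-s|x-x'|^2/2},\qquad A_k(t)=\int_t^\infty(t/s)^k\,G_s\,s^{-3/2}ds,\qquad M_t=(I+A_0(t))^{-1},$$
where kernels act on $L^2(\mu)$.

**Proposition 4.** *There is an absolute constant $C$ such that, for every finitely supported measure $\mu$ on $\mathbb R^d$ and every $t>0$,*
$$D_1(A_0(2t))\le5\operatorname{tr}\big(M_{2t}^2A_1(2t)\big)+C\sqrt{d\,\gamma(A_0(t))\,D_2(A_0(t))}.$$

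The proof treats commutators with the input coordinates as derivatives, so that $G_s$ solves a matrix heat equation. It then uses a matrix analogue of the entropy dissipation computation of Bakry and Émery [18]. To deduce Proposition 3, we cut the data into pieces that each span few scales, which keeps $\gamma$ small. The pieces are built around centres chosen by the facility location rule of Mettu and Plaxton [19].

## 4 Examples

The first two examples prove Proposition 2, with calculations in Appendix B.4. The last two show why our assumptions are needed.

**Uniform inputs.** Let $P$ be uniform, and take sample sizes at which spherical harmonics of degree between $\ell$ and $2\ell$ are being learned. Over this range, $V_{\rm NTKGP}$ changes by only a constant factor, while $\log N$ increases by at least a constant times $\min(\ell,d)$. At a flat point of this learning curve, $V_{\rm NTKGP}/V_{\rm RP}\gtrsim\min(\ell,d)$.

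**A geometric chain.** For an integer $J\ge1$, take points $y_0,\dots,y_J$ on a great circle with $|y_j-y_0|=2^{-j}$ for $j\ge1$. Set
$$N=\lceil2^{J+1}/\sqrt J\rceil,\qquad P(\{y_j\})=\frac{2^j}{N\sqrt J}\quad(1\le j\le J),\tag{4}$$
and put the remaining mass at $y_0$. Each $y_j$ is observed too rarely to be resolved from $y_0$. The NTKGP accumulates uncertainty from all $J$ scales, so that $V_{\rm NTKGP}\asymp\sqrt J/N$, whereas $V_{\rm RP}\lesssim1/N$. The ratio is thus unbounded even on the circle.

**Dataset shift.** Put all training inputs at $y_0$, and test at a point $x$ at small distance $r$ from it. Lemma 1 gives $\Theta_{xx}-\Theta_{xy_0}\asymp r$ and $\mathcal K_{xx}-\mathcal K_{xy_0}\lesssim r^2$. The weights are equal, and their sum is
$$\frac{\Theta_{xy_0}}{\Theta_{xx}+\sigma^2/N}=1-O(r+1/N).$$
Eq. (2) then gives $\Sigma_{\rm RP}(x,x)\lesssim r^2+1/N$, while $\Sigma_{\rm NTKGP}(x,x)\ge\Theta_{xx}-\Theta_{xy_0}^2/\Theta_{xx}\gtrsim r$. At $r=N^{-1/2}$, the ratio is $\gtrsim\sqrt N$.

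**Noiseless observations.** Let $P$ be uniform on the same two points, and set $\sigma=0$ using generalised inverses. RP then becomes a standard deep ensemble. Both variances vanish unless the test point is unseen, in which case the previous calculation gives a ratio $\gtrsim1/r$. So without noise there is no bound in terms of $d$ and $N$ alone.

## 5 Discussion

We found, up to constants, the smallest in-distribution variance that a wide ReLU randomised prior ensemble can have at a given NTKGP variance. With observation noise and inputs on a sphere of fixed dimension, the Bayesian correction changes the average variance by a factor of at most order $\sqrt{\log N}$. Under dataset shift it can change the variance polynomially. This is consistent with the experiments in [6], where the correction helped mainly out of distribution.

Our results have several limitations. They concern average variances at infinite width, and the shift example rules out a pointwise version of Corollary 1. We have not tracked the dependence on depth or noise level. The worst-case ratio is determined for all $(d,v)$, but as a function of the sample budget $N_0$ it is determined only for $N_0\ge e^{Cd}$. Smaller budgets, smooth activations and convolutional architectures are natural next cases.

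## References

[1] B. Lakshminarayanan, A. Pritzel, C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. NeurIPS, 2017.

[2] I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.

[3] T. Pearce, F. Leibfried, A. Brintrup. Uncertainty in neural networks: approximately Bayesian ensembling. AISTATS, 2020.

[4] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[5] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[6] B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

[7] S. Kobayashi, P. Vilimelis Aceituno, J. von Oswald. Disentangling the predictive variance of deep ensembles through the neural tangent kernel. arXiv:2210.09818.

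[8] J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606.

[9] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[10] Y. Yang, A. Bhattacharya, D. Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

[11] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.

[12] H. Flynn. Relative information gain and Gaussian process regression. arXiv:2510.04277.

[13] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[14] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.

[15] M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. NeurIPS, 1998.

[16] P. Sollich, A. Halees. Learning curves for Gaussian process regression: approximations and bounds. Neural Computation, 2002.

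[17] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. Comptes Rendus Mathématique, 2022.

[18] D. Bakry, M. Émery. Diffusions hypercontractives. Séminaire de Probabilités XIX, 1985.

[19] R. Mettu, C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.

[20] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

## A Recap of the ReLU kernels and proof of Lemma 1

Let $t=x\cdot x'$, and define
$$\kappa_0(t)=1-\frac{\arccos t}\pi,\qquad\kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}\pi.$$
Start from $\mathcal K^1=\Theta^1=\sigma_W^2t+\sigma_b^2$, and write $c_l=\mathcal K^l/\mathcal K^l(1)$. The kernels $\mathcal K=\mathcal K^{L+1}$ and $\Theta=\Theta^{L+1}$ are given by the recursion [4, 5]
$$\mathcal K^{l+1}=\sigma_b^2+\tfrac12\sigma_W^2\mathcal K^l(1)\kappa_1(c_l),\qquad\Theta^{l+1}=\mathcal K^{l+1}+\tfrac12\sigma_W^2\kappa_0(c_l)\Theta^l.$$
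Since $\kappa_1'=\kappa_0$, the derivative $\mathcal K'$ is a positive multiple of $\prod_{l\le L}\kappa_0(c_l)$.

All these functions have nonnegative Taylor coefficients. Every coefficient of $\kappa_0(c_1)$ is positive because $\sigma_b>0$. The same therefore holds for $\Theta$ and $\mathcal K$.

The coefficients of $c_l$ sum to one and the first two are positive, so $|c_l(t)|<1$ for complex $|t|\le1$ with $t\ne1$. By induction, $\Theta$ and $\mathcal K'$ are analytic near every such $t$.

Near $t=1$, put $u=\sqrt{1-t}$. Both $\kappa_0=1-\sqrt2u/\pi+O(u^2)$ and $\kappa_1=1-u^2+O(u^3)$ are analytic in $u$. By induction, $\sqrt{1-c_l}$ is analytic in $u$, vanishes at $0$, and has positive derivative there. Hence $\Theta$ and $\mathcal K'$ are each analytic in a disc of radius greater than one slit along $[1,\infty)$. Each has an expansion $\alpha-\alpha'\sqrt{1-t}+O(|1-t|)$ with $\alpha'>0$.

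By the transfer theorem [20, Section VI.3], the $k$th coefficient of such a function is asymptotic to $\alpha'k^{-3/2}/(2\sqrt\pi)$. This gives the claims for $a_k$ and $b_k$. Finally, $B=1-\sqrt{(1-t)/2}$ also has coefficients $\asymp(k+1)^{-3/2}$. ∎

## B Proofs

### B.1 Preliminaries

A feature map on a measure space defines a Hilbert–Schmidt operator $\Phi$ with one row per input, and $\Phi\Phi^*$ is the kernel's integral operator. Write $D_i[\Phi]=D_i(\Phi\Phi^*)=D_i(\Phi^*\Phi)$. We use five elementary facts.

- **(F1)** $D_i$ is monotone, and $D_i(cA)\le c^iD_i(A)$ for $c\ge1$. Deleting rows does not increase $D_i[\Phi]$.
- **(F2)** If $\Phi-\Phi'$ has rank at most $r$, then $|D_i[\Phi]-D_i[\Phi']|\le r$. This follows from interlacing of singular values.
- **(F3)** $D_1(A+A')\le D_1(A)+D_1(A')$ and $D_1(A)\le\operatorname{tr}A$. In particular, $D_1[\Phi]$ is subadditive over partitions of the rows.
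- **(F4)** $D_2[\Phi]\le2D_2[\Phi']+2\|\Phi-\Phi'\|_{\rm HS}^2$. Indeed, $s\mapsto s^2/(1+s^2)$ is 1-Lipschitz, and the singular values move by at most $\|\Phi-\Phi'\|_{\rm HS}$ in $\ell^2$.
- **(F5)** If $\Phi\Phi^*\preceq A$ and $\Phi'$ has rank at most $r$, then $\|(I+A)^{-1}\Phi\|^2_{\rm HS}\le r+\|\Phi-\Phi'\|^2_{\rm HS}$. To see this, split feature space into the row space of $\Phi'$ and its complement, and use $\|(I+A)^{-1}\Phi\|_{\rm op}\le1$ on the former.

We also note that $D_1\ge D_2\gtrsim1$ for $B$ under any measure of mass at least one, because $B$ dominates a positive constant kernel.

In B.2–B.4 we divide both network kernels by $\sigma^2$, and so assume $\sigma^2=1$. In B.5 and B.6 all constants are absolute.

### B.2 Proof of Lemma 2

Let $\varphi$ be a feature map of $\Theta$, and set
$$\kappa=\Theta_{xx},\qquad T=\mathbb E\,\varphi(x)\varphi(x)^*,\qquad\hat T_N=\sum_{n\le N}\varphi(x_n)\varphi(x_n)^*,\qquad R_N=(I+\hat T_N)^{-1}.$$
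By Lemma 1 and (F1), $D_i(NT)\asymp D_i$. The posterior variance at $x$ is $\langle\varphi(x),R_N\varphi(x)\rangle\le\kappa$.

Operator convexity gives $\mathbb ER_N\succeq(I+NT)^{-1}$, so $V_N\ge D_1(NT)/N$. Conversely, the Sherman–Morrison formula, exchangeability and concavity of $D_1$ give
$$V_N\le(1+\kappa)\frac{\mathbb ED_1(\hat T_{N+1})}{N+1}\le(1+\kappa)\frac{D_1(NT)}N.$$

Let $z_N=\mathbb E\|T^{1/2}R_NT^{1/2}\|^2_{\rm HS}$. By Sherman–Morrison again,
$$w_N=\frac{\langle\varphi(x),R_{N-1}\varphi(x_N)\rangle}{1+\langle\varphi(x_N),R_{N-1}\varphi(x_N)\rangle}.$$
Adding $x_N$ lowers the posterior variance at $x$ by $w_N^2$ times this denominator, which lies in $[1,1+\kappa]$. Therefore
$$\mathbb E|w|^2\asymp Nz_{N-1},\qquad V_{N-1}-V_N\asymp z_{N-1}.\tag{5}$$
Jensen's inequality gives $z_{N-1}\ge\|T^{1/2}(I+NT)^{-1}T^{1/2}\|_{\rm HS}^2=D_2(NT)/N^2$. This proves the second claim.

Finally, let $\mathcal X^+=(x_1,\dots,x_N,x)$ and $M=(I+\Theta_{\mathcal X^+\mathcal X^+})^{-1}$. The last row of $M$ is $(-w^\top,1)$ divided by a number in $[1,1+\kappa]$. Let $\mathcal G_k$ be the Gram matrix of $(x\cdot x')^k$ on $\mathcal X^+$. Exchangeability gives
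$$\varepsilon_k\lesssim\frac{\mathbb E\operatorname{tr}(M\mathcal G_kM)}{N+1},\qquad\mathbb E|w|^2\lesssim\frac{\mathbb E\operatorname{tr}(I-M)^2}{N+1}=\frac{\mathbb ED_2(\Theta_{\mathcal X^+\mathcal X^+})}{N+1}.\tag{6}$$
Since $M\preceq I$ and $\operatorname{tr}\mathcal G_k=N+1$, we get $\varepsilon_k\lesssim1$. ∎

### B.3 Proof of Proposition 1 and the corollaries

Write $V=V_{\rm NTKGP}$. Eq. (3), Lemma 2 and Proposition 3 with $\mu=NP$ give
$$V_{\rm RP}\gtrsim \frac{D_2}N\gtrsim \frac V{d+\sqrt{\log(e+1/V)}}.$$
Next, split the sum for $V$ in Eq. (3) at $k_0\ge1$. For $k\le k_0$ use $a_k\lesssim k_0b_k$, and for $k>k_0$ use $\varepsilon_k\lesssim1$. This gives $V\lesssim k_0V_{\rm RP}+k_0^{-1/2}$. Taking $k_0$ to be a large constant times $V^{-2}$ yields $V_{\rm RP}\gtrsim V^3$, which proves Proposition 1.

The inequalities in Corollary 1 follow from Eq. (1), Proposition 1 and $V\asymp D_1/N\gtrsim1/N$. Their sharpness is shown in B.4.

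For Corollary 2, we have $\operatorname{tr}\Sigma_{\rm NTKGP}(\mathcal X,\mathcal X)=D_1(\Theta_{\mathcal X\mathcal X})$. The last term of Eq. (2) gives $\operatorname{tr}\Sigma_{\rm RP}(\mathcal X,\mathcal X)\ge D_2(\Theta_{\mathcal X\mathcal X})$. Now apply Proposition 3 to $\mu=\sum_n\delta_{x_n}$. The learning curve bound follows from Eq. (5), Lemma 2 and Proposition 3. ∎

### B.4 Proof of Proposition 2

**Uniform inputs.** Let $\lambda_\ell$ be the eigenvalue of $B$ on spherical harmonics of degree $\ell$, and let $n_\ell$ be its multiplicity. We have $\lambda_0\asymp1$ and $1-\lambda_0=\mathbb E|x-x'|/2\asymp1$. For $\ell\ge1$, the Funk–Hecke and Rodrigues formulas give, up to factors independent of $\ell$,
$$\lambda_\ell\propto\frac{\int_{-1}^1B^{(\ell)}(t)(1-t^2)^{\ell+(d-3)/2}dt}{2^\ell\,\Gamma(\ell+\frac{d-1}2)}\propto\frac{\Gamma(\ell-\frac12)}{\Gamma(\ell+d-\frac12)}.$$
The multiplicities $n_\ell=(2\ell+d-2)(\ell+d-3)!/(\ell!\,(d-2)!)$ are nondecreasing. The tail sums $U_\ell=\sum_{j\ge\ell}n_j\lambda_j$ satisfy
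$$U_\ell=\frac{2\ell(\ell+d-\frac32)}{2\ell+d-2}\,n_\ell\lambda_\ell,\qquad\frac{U_{\ell+1}}{U_\ell}=\Big(1-\frac1{2\ell}\Big)\Big(1-\frac1{2\ell+2d-3}\Big).$$
Indeed, the first expression tends to zero and has successive differences $n_\ell\lambda_\ell$. It follows that $U_1\asymp1$ and
$$\ell n_\ell\lambda_\ell\le U_\ell\le2\ell n_\ell\lambda_\ell,\qquad U_{2\ell}\ge U_\ell/4,\qquad U_\ell\gtrsim\ell^{-1/2}\ \text{ for }\ell\le d.$$

Fix $\ell\ge1$, and put $N_1=\lceil1/\lambda_\ell\rceil$ and $N_2=\lceil N_1\lambda_\ell/\lambda_{2\ell}\rceil\le4/\lambda_{2\ell}$. For $N_1\le N\le N_2$, the sum $\sum_jn_j\min(\lambda_j,1/N)$ lies between $U_{2\ell}/4$ and $2U_\ell$. So $V_N\asymp U_\ell$ by Lemma 2. Also,
$$\log(N_2/N_1)\ge\ell\log\big(1+d/(2\ell)\big)\gtrsim\min(\ell,d).$$
The differences $V_{N-1}-V_{N+1}$ over $N_1<N\le N_2$ sum to at most $2V_{N_1}$, while $\sum1/N\gtrsim\log(N_2/N_1)$ over the same range. Hence some $N$ in this range satisfies
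$$N(V_{N-1}-V_{N+1})\lesssim U_\ell/\min(\ell,d).$$
By Eq. (5), the same bound holds for $\mathbb E|w|^2$ and for $Nz_N$.

It remains to bound $\sum_kb_k\varepsilon_k$ at this $N$. The terms with $k>\ell$ contribute $\lesssim V_N/\ell$, by Lemma 1 and Eq. (3).

For the other terms, let $Y_i$ be orthonormal harmonics with $\Theta$-eigenvalues $\theta_i$, and take $\varphi=(\sqrt{\theta_i}Y_i)_i$. Since $\varphi(x)-\sum_nw_n\varphi(x_n)=R_N\varphi(x)$, we have
$$\theta_i\,\mathbb E\Big(Y_i(x)-\sum_nw_nY_i(x_n)\Big)^2=\theta_i^{-1}\,\mathbb E\|T^{1/2}R_NT^{1/2}\mathbf e_i\|^2,$$
where $\mathbf e_i$ is the $i$th coordinate vector. The kernel $\sum_{k\le\ell}b_k(x\cdot x')^k$ is dominated by $\Theta$, and involves only harmonics of degree at most $\ell$. For these harmonics, $\theta_i\gtrsim\lambda_\ell\ge1/N$. Summing over them gives $\sum_{k\le\ell}b_k\varepsilon_k\lesssim Nz_N$. Altogether,
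$$V_{\rm NTKGP}\asymp U_\ell,\qquad V_{\rm RP}\lesssim \frac{U_\ell}{\min(\ell,d)}\lesssim U_\ell^3+\frac{U_\ell}d.\tag{7}$$

**The geometric chain.** Take $P$ and $N$ from Eq. (4). Subtracting the feature of $y_0$ from every feature of $B$ is a rank-one change. It produces the kernel
$$\tilde B(x,x')=\tfrac12\big(|x-y_0|+|x'-y_0|-|x-x'|\big),$$
which lies between $0$ and $\min(|x-y_0|,|x'-y_0|)$. On $L^2(NP)$, this kernel has trace $\sqrt J$, and its squared Hilbert–Schmidt norm is at most $J^{-1}\sum_{j,k}2^{-|j-k|}\le3$. Hence $D_1(\tilde B)\asymp\sqrt J$. By (F2), the bound $D_1\gtrsim1$ and Lemma 2, $V_{\rm NTKGP}\asymp\sqrt J/N$.

We also have $N\,\mathbb E|x-y_0|^2\le1$. Treating diagonal and off-diagonal entries separately gives $\mathbb E\|\tilde B_{\mathcal X^+\mathcal X^+}\|_{\rm HS}^2\le8$. So (F1), (F2) and Eq. (6) give $\mathbb E|w|^2\lesssim1/N$.

The squared $\mathcal K$-feature distance from $x$ to $y_0$ is at most $|x-y_0|^2\sum_kkb_k\lesssim|x-y_0|^2$. Thus (F5) with $r=1$ gives $\mathbb E\operatorname{tr}(M\mathcal K_{\mathcal X^+\mathcal X^+}M)\lesssim1$. By Eq. (6), $\sum_kb_k\varepsilon_k\lesssim1/N$. Therefore
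$$V_{\rm NTKGP}\asymp J2^{-J},\qquad V_{\rm RP}\lesssim V_{\rm NTKGP}/\sqrt J.\tag{8}$$

**Conclusion.** Both $U_\ell$ and $J2^{-J}$ start at order one and tend to zero with successive ratios bounded below. Either can therefore be chosen $\asymp v$, and then $J\asymp\log(e+1/v)$. Use Eq. (7) if $d\ge\sqrt{\log(e+1/v)}$, and Eq. (8) otherwise.

For the sharpness in Corollary 1, Eq. (7) with $\ell=d$ gives a ratio $\gtrsim d$ at a sample size $N\le16d\,n_{2d}/U_{2d}\le e^{Cd}$. Eq. (8) with $J=\lfloor\log_2N_0\rfloor-1$ gives a ratio $\gtrsim\sqrt{\log N_0}$ at a sample size $N\le N_0$. ∎

### B.5 Proof of Proposition 3

Weak convergence of measures on the sphere implies trace-norm convergence of the feature covariance operators. We may therefore assume that $\mu$ has finite support.

**Step 1: localised features.** Let $\psi(y)\propto(1-|y|)_+$ have unit norm in $L^2(\mathbb R^d)$. Then $\|\nabla\psi\|^2=(d+1)(d+2)/2\le(d+1)^2$. Put $\psi_{x,s}(y)=s^{-d/2}\psi((y-x)/s)$. We have
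$$\|\psi_{x,s}-\psi_{x',s}\|^2\le\min\{2,\ (d+1)^2|x-x'|^2/s^2\},\tag{9}$$
and the left side equals $2$ when $s\le|x-x'|/2$. By scaling, its integral over $s>0$ is $\beta|x-x'|$, for a constant $1\le\beta\le3(d+1)$.

Set $\Psi_x(s,y)=\beta^{-1/2}\psi_{x,s}(y)$. Then $\|\Psi_x-\Psi_{x'}\|^2=|x-x'|$ in $L^2(ds\,dy)$. Hence $\varphi_x=\Psi_x-\Psi_0$ is a feature map for $B$. Let $\Phi$ be its operator.

**Step 2: centres.** For $x$ in the support of $\mu$, let $r_x\le2$ be the least $r$ such that the closed ball of radius $r$ about $x$ has mass at least $1/r$. Put $\eta=100(d+1)$. Scan the points in increasing order of $r_x$, and keep $x$ if its closed ball of radius $\eta r_x$ misses all those kept earlier. Call the resulting set $Z$. Then $\rho(x):=\operatorname{dist}(x,Z)\le2\eta r_x$. We claim that
$$\int\rho\,d\mu\lesssim d^2D_1,\qquad|Z|\lesssim D_2.\tag{10}$$

For the first claim, let $\theta=\Psi_x\mathbf 1_{s\le r_x/4}$ and $a=\|\theta\|^2=r_x/(4\beta)$. This vector is orthogonal to $\Psi_0$. So $\langle\theta,\varphi_{x'}\rangle$ lies in $[0,a]$, equals $a$ at $x'=x$, and vanishes when $|x'-x|\ge r_x/2$. The ball of radius $r_x/2$ about $x$ has mass below $2/r_x$. By Cauchy–Schwarz,
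$$\langle\varphi_x,(I+\Phi^*\Phi)^{-1}\varphi_x\rangle\ge\frac{a^2}{a+2a^2/r_x}\ge\frac a2.$$
The left side integrates to $D_1$. Hence $\int r_x\,d\mu\le8\beta D_1$, which gives the first claim.

For the second claim we may assume $|Z|\ge2$, so that $\eta r_z\le2$ for all $z\in Z$. Let $S_z$ be the set of support points within $r_z$ of $z$. For $f=\sum_zc_z\mathbf 1_{S_z}/\mu(S_z)$, we have $\|f\|^2\le\sum_z c_z^2r_z$. Consider the regions
$$\{(s,y):\ \eta r_z/8\le s\le\eta r_z/4,\ \operatorname{dist}(y,S_z)<s\},\qquad z\in Z.$$
They are disjoint. On the region of $z$, the function $\Psi_0$ vanishes, as does $\Psi_x$ for every $x\in S_{z'}$ with $z'\ne z$. At these scales, Eq. (9) shows that the $\mu$-average of $\psi_{x,s}$ over $S_z$ has norm at least $1/2$. Thus
$$\|\Phi^*f\|^2\ge\sum_z\frac{c_z^2\,\eta r_z}{32\beta}\ge\|f\|^2.$$
So at least $|Z|$ eigenvalues are at least one, and $|Z|\le4D_2$.

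**Step 3: pieces.** Put
$$J=\log(e+m/D_1),\qquad\Lambda=\Lambda_0(dJ)^6,\qquad h_g=2\Lambda^{-g}\quad(g\in\mathbb Z).$$
The absolute constant $\Lambda_0\ge4$ will be chosen last, and no implied constant depends on it. Choose nested sets $Z_g\subseteq Z_{g+1}\subseteq Z$, where $Z_g$ is maximal with pairwise distances greater than $h_g$.

We assign to each support point $x$ a *pin* $z(x)\in Z$. If $\rho(x)\le D_1/(4m)$, we pin $x$ to its nearest centre and set it aside. Any other point has a *level* $g\ge0$, defined by $h_{g+1}<\rho(x)\le h_g$, and we pin it to the nearest point of $Z_{g+1}$. In both cases, $\delta(x):=|x-z(x)|$ lies in $[\rho(x),2\rho(x)]$. Let $\tilde\Phi$ have rows $\Psi_x-\Psi_{z(x)}$. It differs from $\Phi$ by an operator of rank at most $|Z|$.

At level $g$, call $z\in Z_{g+1}$ *crowded* if another point of $Z_{g+1}$ lies within $h_{g-2}$ of it, and *isolated* otherwise. The level-$g$ points with crowded pins form one piece. For each isolated pin, the level-$g$ points pinned to it form a separate piece.

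For a piece $\alpha$, let $\tilde\Phi_\alpha$ be the corresponding rows, and let $p_\alpha$ be its number of pins. Set $\tau_\alpha=\int_\alpha\delta\,d\mu=\|\tilde\Phi_\alpha\|_{\rm HS}^2$, so that $\sum_\alpha\tau_\alpha\lesssim d^2D_1$ by Eq. (10). By (F2) and (F3),
$$D_1\le|Z|+D_1/4+\sum_\alpha D_1[\tilde\Phi_\alpha].\tag{11}$$

We first count crowded pins. A crowded point of $Z_{g-3}$ has a neighbour in $Z_{g+1}\setminus Z_{g-3}$ within distance $h_{g-2}$. No two such points share a neighbour, because $2h_{g-2}\le h_{g-3}$. So level $g$ has at most $2(|Z_{g+1}|-|Z_{g-3}|)$ crowded pins, and
$$\sum_{\alpha\text{ crowded}}p_\alpha\le8|Z|.\tag{12}$$

Next, truncate each level-$g$ row to the scales $h_{g+2}\le s<h_{g-1}$. By Eq. (9), this removes squared norm at most
$$2h_{g+2}+(d+1)^2\delta(x)^2/h_{g-1}\lesssim d^2\delta(x)/\Lambda.$$
The truncated row is supported in $|y-z(x)|\le2h_{g-1}$. Hence truncated rows from different pieces are orthogonal whenever their levels agree modulo 3: equal levels are separated in $y$, and unequal levels in $s$. Within each residue class, $D_2$ is therefore additive over the truncated pieces. Applying (F4) twice, and then (F1), (F2) and Eq. (10), gives
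$$\sum_\alpha D_2[\tilde\Phi_\alpha]\lesssim\mathcal E:=D_2+d^4D_1/\Lambda.\tag{13}$$

**Step 4: a bound for every piece.** We show that
$$D_1[\tilde\Phi_\alpha]\lesssim(d+\log\Lambda)\big(D_2[\tilde\Phi_\alpha]+p_\alpha\big)+\tau_\alpha/\Lambda.\tag{14}$$
Let $\alpha$ have level $g$. Restrict $\mu$ to $\alpha$, and put $t=(\Lambda h_g)^{-2}$, so that $\sqrt t\,\delta(x)\le2/\Lambda$.

Let $\tilde A_k$ be the pinned version of $A_k$, obtained by subtracting the feature of $z(x)$ from that of $x$. Pinned Gram matrices are determined by feature distances, and
$$\int_0^\infty2(1-e^{-sr^2/2})s^{-3/2}ds=\sqrt{8\pi}\,r.$$
Hence $\tilde A_0(t')$ increases to $\tilde A_0(0)=\sqrt{8\pi}\,\tilde\Phi_\alpha\tilde\Phi_\alpha^*$ as $t'\downarrow0$. Since $2(1-e^{-sr^2/2})\le sr^2$, both $\tilde A_0(0)-\tilde A_0(2t)$ and $\tilde A_1(2t)$ have trace at most
$$2\sqrt{2t}\int_\alpha\delta^2d\mu\lesssim\tau_\alpha/\Lambda.$$

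Write $\bar D_i=D_i(A_0(t))$ and $\epsilon=p_\alpha+\tau_\alpha/\Lambda$. Facts (F1)–(F3) give
$$D_1[\tilde\Phi_\alpha]\lesssim\bar D_1+\epsilon,\qquad\bar D_1\lesssim D_1(A_0(2t))+\epsilon,\qquad\bar D_2\lesssim D_2[\tilde\Phi_\alpha]+p_\alpha,$$
and (F5) gives $\operatorname{tr}(M_{2t}^2A_1(2t))\lesssim\epsilon$.

To bound $\gamma$, note that $\operatorname{tr}A_0(t)=2\Lambda h_g\mu(\alpha)\le2\Lambda^2\tau_\alpha$. For eigenvalues $\lambda\le1$ use $\log(1+\lambda)\le\lambda$. For $\lambda>1$ use $\log(1+\lambda)\le\log(2\Lambda^3)+\lambda/\Lambda^3$. This gives $\gamma(A_0(t))\lesssim\bar D_1+\bar D_2\log\Lambda+\epsilon$. Proposition 4 now yields
$$\bar D_1\lesssim\epsilon+\sqrt{d\bar D_2\,(\bar D_1+\bar D_2\log\Lambda+\epsilon)}.$$
By the AM–GM inequality, $\bar D_1\lesssim\epsilon+(d+\log\Lambda)\bar D_2$. This proves Eq. (14).

We apply Eq. (14) to the crowded pieces, and to the isolated pieces with $\|\tilde\Phi_\alpha\|_{\rm op}>1$. The latter satisfy $p_\alpha=1\le4D_2[\tilde\Phi_\alpha]$. By Eqs. (10), (12) and (13), these pieces together contribute $\lesssim(d+\log\Lambda)\mathcal E$ to Eq. (11).

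**Step 5: the remaining pieces.** Let $\alpha$ be isolated with $\|\tilde\Phi_\alpha\|_{\rm op}\le1$. Divide it into shells $S=\{x\in\alpha:r\le\delta(x)<1.2r\}$, where $r$ ranges over integer powers of $1.2$. Put $\tau_S=\int_S\delta\,d\mu$.

For independent $x,x'$ drawn from $\mu$ conditioned on $S$, we have $\mathbb E|x-x'|^2\le2(1.2r)^2$. The quadratic form of $\tilde\Phi_\alpha\tilde\Phi_\alpha^*$ at the unit vector $\mathbf 1_S/\sqrt{\mu(S)}$ is therefore
$$\tfrac12\mu(S)\,\mathbb E\big[\delta(x)+\delta(x')-|x-x'|\big]\ge(1-1.2/\sqrt2)\,r\mu(S)\ge\tau_S/8.$$
These unit vectors are orthonormal, so
$$D_2[\tilde\Phi_\alpha]\ge\tfrac14\|\tilde\Phi_\alpha\tilde\Phi_\alpha^*\|^2_{\rm HS}\gtrsim\sum_{S\subseteq\alpha}\tau_S^2.$$

Since $D_1/(4m)<\delta\le2$, only $O(J)$ values of $r$ occur. A given pin and radius occur at no more than two levels. Hence there are $O(J|Z|)$ nonempty shells in all. By (F3), Cauchy–Schwarz and Eqs. (10) and (13), the remaining pieces contribute at most
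$$\sum_S\tau_S\lesssim\sqrt{J|Z|\mathcal E}\lesssim\sqrt J\,\mathcal E.$$

**Step 6: conclusion.** We have $\log\Lambda\lesssim\log\Lambda_0+d+\sqrt J$. So Eq. (11) becomes
$$D_1\le C(d+\sqrt J+\log\Lambda_0)\Big(D_2+\frac{d^4D_1}{\Lambda_0(dJ)^6}\Big).$$
For a large enough absolute $\Lambda_0$, the coefficient of $D_1$ on the right is at most $1/2$. The proposition follows. ∎

### B.6 Proof of Proposition 4

Call the given parameter $t_0$, and let $\gamma$ and $D_2$ refer to $A_0(t_0)$. All operators on $L^2(\mu)$ are finite matrices. We suppress the argument $t$, and write $H=I-M$ and $E=t^{-1/2}G_t$. A dot denotes $t\,d/dt$, so that
$$\dot A_k=kA_k-E,\qquad\dot M=MEM.$$
Note that $A_2\preceq A_1\preceq A_0$, and that $A_0\to0$ as $t\to\infty$.

**Step 1: four integrals.** With all integrals taken over $(t_0,\infty)$ against $dt/t$, we claim
$$\int\operatorname{tr}(ME)=\gamma,\quad\int\operatorname{tr}(HMEM)=\frac{D_2}2,\quad\int\operatorname{tr}(MA_1)\le\gamma,\quad\int\operatorname{tr}(HMA_1M)\le D_2.\tag{15}$$
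The first two integrands are exact derivatives.

For the other two, let $W_a=A_0(t)-A_0(at)\succeq0$ for $a\ge1$, so that $A_1=\int_1^\infty W_a\,a^{-2}da$. Concavity of $\log\det$ gives
$$\operatorname{tr}(MW_a)\le\gamma(A_0(t))-\gamma(A_0(at)).$$
The resolvent identity gives $H_t-H_{at}=MW_aM+MW_aM_{at}W_aM\succeq MW_aM$, and hence
$$\operatorname{tr}(HMW_aM)\le\operatorname{tr}\big((H_t+H_{at})(H_t-H_{at})\big)=\operatorname{tr}H_t^2-\operatorname{tr}H_{at}^2.$$
Any nonnegative decreasing function $f$ satisfies $\int_{t_0}^\infty(f(t)-f(at))\,dt/t\le f(t_0)\log a$. Since $\int_1^\infty a^{-2}\log a\,da=1$, Eq. (15) follows.

**Step 2: an identity for $D_1$.** Let $X_j$ be multiplication by the $j$th coordinate. Define $\partial_jA=\mathrm i(X_jA-AX_j)$ and $\Delta=\sum_j\partial_j^2$. The maps $\partial_j$ commute, obey the product rule and preserve Hermitian matrices. They also allow integration by parts: $\operatorname{tr}(A\,\partial_jA')=-\operatorname{tr}(\partial_jA\,A')$.

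Since $\Delta$ multiplies a kernel by $-|x-x'|^2$, we have $dG_s/ds=\frac12\Delta G_s$. Integrating by parts in $s$ gives $\frac t2\Delta A_1=\frac52A_2-E$. Define
$$p=\operatorname{tr}(M^2E),\quad q=\operatorname{tr}(M^2A_2),\quad F=\tfrac t2\operatorname{tr}(M^2\Delta A_1),\quad F_0=\operatorname{tr}(MEM^2A_2).$$
Then $F=\frac52q-p$ and $\dot q=2q-p+2F_0$. Eliminating $q$ gives $p=4F+10F_0-5\dot q$. As $p=-\operatorname{tr}\dot H$, we obtain
$$D_1(A_0(2t_0))=5q(2t_0)+\int_{2t_0}^\infty(4F+10F_0)\frac{dt}t.\tag{16}$$

The boundary term is bounded using $q\le\operatorname{tr}(M^2A_1)$. For $F_0$, note that $MA_2M\preceq MA_0M=HM$, which is dominated by both $H$ and $M$. By Cauchy–Schwarz,
$$F_0^2\le\operatorname{tr}(EMA_2M)\operatorname{tr}(EM^2A_2M^2)\le\operatorname{tr}(ME)\operatorname{tr}(HMEM).$$
So Eq. (15) gives $\int|F_0|\,dt/t\le\sqrt{\gamma D_2}$. It remains to bound the integral of $F$.

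**Step 3: Fourier features.** Let $\pi_t$ be the measure on pairs $(s,\xi)$ under which $s$ has density $s^{-3/2}\mathbf 1_{s>t}$ and, given $s$, $\xi\sim\mathcal N(0,sI_d)$. Put $e_\xi(x)=e^{\mathrm i\xi\cdot x}$ and $\zeta=\xi/s$. For a function $f(s,\xi)$, write $A_0[f]=\int f\,e_\xi e_\xi^*\,d\pi_t$. Differentiating the Gaussian characteristic function gives
$$A_k=A_0[(t/s)^k],\qquad\partial_jA_k=A_0[(t/s)^k\zeta_j],\qquad\partial_j\partial_lA_0=A_0[\zeta_j\zeta_l-\delta_{jl}/s].\tag{17}$$
Integration by parts, together with $\partial_jM=-M(\partial_jA_0)M$, now yields
$$F=t\sum_j\operatorname{Re}\operatorname{tr}(M\,\partial_jA_0\,M^2\,\partial_jA_1)=t\operatorname{Re}\iint(e_{\xi'}^*Me_\xi)(e_\xi^*M^2e_{\xi'})(\zeta\cdot\zeta')\frac t{s'}\,d\pi_t\,d\pi_t.$$
By Cauchy–Schwarz,
$$F^2\le Y\operatorname{tr}(M^2A_0M^2A_2)\le Y\operatorname{tr}(HMA_1M),$$
where
$$Y(t)=t^2\iint|e_{\xi'}^*Me_\xi|^2(\zeta\cdot\zeta')^2\,d\pi_t\,d\pi_t=t^2\sum_{j,l}\big\|M^{1/2}A_0[\zeta_j\zeta_l]M^{1/2}\big\|_{\rm HS}^2.\tag{18}$$
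By Eqs. (15) and (16), and Cauchy–Schwarz in $t$, it suffices to prove
$$\int_{2t_0}^\infty Y\,\frac{dt}t\lesssim d\,\gamma.\tag{19}$$

**Step 4: heat flow.** Fix $t$, and write $\omega(t)=\operatorname{tr}(M_tA_1(t))$. For $0\le u\le t$, define
$$A^u=\int_{t+u}^\infty G_s\,(s-u)^{-3/2}ds,\qquad R=(I+A^u)^{-1}.$$
Then $A^0=A_0(t)$ and $dA^u/du=\frac12\Delta A^u$. Define $\pi^u$ and $A^u[f]$ as in Step 3, using this new density for $s$. The derivative formulas in Eq. (17) also hold for $A^u$. Set
$$c_j=R^{1/2}(\partial_jA^u)R^{1/2},\quad c_{jl}=R^{1/2}(\partial_j\partial_lA^u)R^{1/2},\quad\Gamma=\sum_jc_j^2,\quad Q=\sum_{j,l}\operatorname{tr}c_{jl}^2.$$

We first bound $\Gamma$. Write $A^u[f]=\mathcal Ff\mathcal F^*$, where $\mathcal F:L^2(\pi^u)\to L^2(\mu)$ and $f$ acts by multiplication. Since $\mathcal F^*R\mathcal F\preceq I$,
$$\Gamma\preceq R^{1/2}A^u[|\zeta|^2]R^{1/2}=R^{1/2}\big(\Delta A^u+d\,A^u[1/s]\big)R^{1/2}.$$
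Integration by parts in $s$ gives
$$\Delta A^u=-2t^{-3/2}G_{t+u}+3A^u[1/(s-u)]\preceq3A^u/t.$$
Hence
$$\Gamma\preceq\frac{d+3}t\,I.\tag{20}$$

One integration by parts gives $\frac d{du}\gamma(A^u)=\frac12\operatorname{tr}(R\,\Delta A^u)=\frac12\operatorname{tr}\Gamma$. Differentiating $\operatorname{tr}\Gamma$ gives
$$\frac d{du}\operatorname{tr}\Gamma=\sum_{j,l}\Big[\operatorname{tr}(R\,\partial_jA^u\,R\,\partial_j\partial_l^2A^u)-\operatorname{tr}(R\,\partial_l^2A^u\,R\,\partial_jA^u\,R\,\partial_jA^u)\Big].$$
In each trace, move one $\partial_l$ onto the other factors. The result is
$$\frac d{du}\operatorname{tr}\Gamma=-Q+4\sum_{j,l}\operatorname{tr}(c_{jl}c_jc_l)-2\operatorname{tr}\Gamma^2-\sum_{j,l}\operatorname{tr}(c_jc_lc_jc_l).$$
Since $\sum_{j,l}\|c_jc_l\|_{\rm HS}^2=\operatorname{tr}\Gamma^2$, Cauchy–Schwarz and Eq. (20) give
$$\frac d{du}\operatorname{tr}\Gamma\le-Q+4\sqrt{Q\operatorname{tr}\Gamma^2}-\operatorname{tr}\Gamma^2\le-\frac Q2+\frac{7(d+3)}t\operatorname{tr}\Gamma.$$
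Multiply by $u$, integrate over $[0,t]$, and discard the nonnegative boundary term. This yields
$$\int_0^tuQ\,du\lesssim d\int_0^t\operatorname{tr}\Gamma\,du=2d\big(\gamma(A^t)-\gamma(A^0)\big)\le8d\,\omega(t).\tag{21}$$
The last step uses concavity of $\log\det$ and $A^t-A^0\preceq4A_1(t)$. The latter holds because $(s-t)^{-3/2}-s^{-3/2}\le4ts^{-5/2}$ for $s\ge2t$.

**Step 5: conclusion.** For $0\le u\le t$ we have $\pi_{t+u}\le\pi^u\le3\pi_{t+u}$, and so $R\preceq M_{t+u}\preceq3R$. The second form of Eq. (18) is increasing in $M$, and the first is increasing in the measure. With Eq. (17), this gives
$$Y(t+u)\lesssim t^2\sum_{j,l}\big\|R^{1/2}A^u[\zeta_j\zeta_l]R^{1/2}\big\|_{\rm HS}^2\lesssim t^2Q+d\,\big\|R^{1/2}A^u[t/s]R^{1/2}\big\|_{\rm HS}^2.$$
The last matrix lies between $0$ and $I$. Its squared norm is therefore at most its trace, which is at most $3\omega(t+u)$. Integrating over $u\in[t/2,t]$ and using Eq. (21), we obtain
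$$\int_{3t/2}^{2t}Y(t')\frac{dt'}{t'}\lesssim d\,\omega(t)+d\int_{3t/2}^{2t}\omega(t')\frac{dt'}{t'}.$$
Finally, integrate over $t>t_0$ against $dt/t$. On the left, every $t'>2t_0$ receives weight $\log(4/3)$. The right side is $\lesssim d\,\gamma$ by Eq. (15). This proves Eq. (19), and with it the proposition. ∎
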